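# Bootstrapping with Dependent Views: When Disagreement Bounds Error

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper extends the theorem that disagreement between two rules bounds their error to any number of labels, to abstaining rules, and to any finite level of conditional dependence. It gives the condition that the unlabeled data must satisfy, and shows that the condition is best possible. It also shows that, with $k$ labels, bounded conditional odds ratios and evenly spread disagreements, an agreement rate of order $1/\sqrt{k}$ is enough.

## 1 Overview

Co-training (Blum and Mitchell, 1998) rests on the idea that two rules which see different views of an instance, and which usually agree, are usually right. (Dasgupta et al., 2001) prove this for multi-class, abstaining rules when the views are independent given the label. (Abney, 2002) shows that binary, non-abstaining rules need only satisfy *weak rule dependence*: the error rate is then at most the disagreement rate, up to an exchange of the two labels.

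Later work has mostly turned to other assumptions. (Balcan et al., 2004) introduce expansion, for learners that are never both confident and wrong. (Wei et al., 2021) use expansion to bound multi-class error by a multiple of an inconsistency rate. Their multiple is at least 2, and with $k$ labels their rate must be below $1/(2k)$. (Lang et al., 2024) extend such bounds to learning from a weak labeler. Expansion is a different kind of assumption from mine, and I do not subsume these results. (Wang and Zhou, 2017) characterize the success of the iterative co-training process, and (Blum and Mansour, 2017) give an efficient algorithm for linear separators under another notion of weak dependence. (Xu et al., 2021) bound error by disagreement itself, but they assume that one rule favors the true label where the other is wrong.

These results do not say how much dependence a given body of unlabeled data can withstand. I answer that question in two settings.

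First, I place weak rule dependence at the bottom of a scale of assumptions, indexed by $\Gamma\ge1$. Disagreement bounds error provided that, for every label, the agreements outnumber the disagreements by more than $\Gamma-1$ times the largest single confusion (theorem 2). Abney's theorem follows from the case $k=2$, $\Gamma=1$. The condition is exact: for any positive table of agreements in which each diagonal entry is the largest in its column, strictly reversing the condition at one label permits a counterexample with that same table (theorem 3). With 1,000 labels and 10% disagreement, evenly spread, every $\Gamma<7993$ is tolerated.

Second, I assume that all conditional odds ratios are at most $\Gamma$. Then the rules need not agree even half the time, as Dasgupta et al. require. I determine the tolerable dependence, in terms of $k$ and the ratio of agreements to confusions, to within a factor $1+O(k^{-1/4})$ (theorems 4 and 5). I also locate an exact threshold, attained by projective planes, at which the guarantee for agreed-upon labels drops from almost all right to almost all wrong (theorem 6).

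## 2 Problem Setting and Notation

There is a set $\mathcal L$ of $k\ge2$ labels. A random instance has a true label $Y$ and two views $X_1,X_2$. The rule $F$ is a function of $X_1$ and the rule $G$ is a function of $X_2$. Each returns a label or abstains.

Probabilities involving the rules are conditioned on the event that neither abstains, which is assumed to have positive probability. Error and disagreement are thus measured on the same instances. As in (Abney, 2002), all quantities are population quantities. We write

$$J_y(u,v)=\Pr[F=u,\,G=v,\,Y=y],\qquad J(u,v)=\sum_yJ_y(u,v).$$

The *agreement table* $J$ is determined by unlabeled data. Its column $v$ consists of the cells with $G=v$. Any nonnegative tables $J_y$ of total mass 1 describe a problem: take the views to be $(F,Y)$ and $(G,Y)$.

Unlabeled data cannot reveal the names of the classes, so we allow a permutation $\sigma$ of the labels.

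**Definition 1** *Disagreement* bounds error in every class *if there is a permutation $\sigma$ such that, for all $y$,*

$$\Pr[\sigma(F)\ne Y,\ Y=y]\ \le\ \Pr[F\ne G,\ Y=y].$$

Summing over $y$ gives

$$\Pr[\sigma(F)\ne Y]\le\Pr[F\ne G].\tag{1}$$

The positive results below establish the classwise property. The counterexamples in theorems 3 and 5 violate even (1), for every $\sigma$.

Say that the label $v$ *leads* class $y$ if $J_y(u,u)\le J_y(v,u)$ for all $u\ne v$.

**Lemma 1** *If $\sigma$ is a permutation and each $v$ leads $\sigma(v)$, then disagreement bounds error in every class.*

Indeed, for $y=\sigma(v)$,

$$\Pr[F=G,\,Y=y]=\sum_uJ_y(u,u)\le\sum_uJ_y(v,u)=\Pr[F=v,\,Y=y].$$

This is essentially the computation made by (Abney, 2002) and (Xu et al., 2021). Our task is to deduce from the agreement table that every class has a leader and that the leaders are distinct.

## 3 Weak Rule Dependence

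In this section the rules are binary and do not abstain. For a class $y$, let $p_1=\min_u\Pr[F=u|Y=y]$, $p_2=\min_u\Pr[G=u|Y=y]$, $q_1=1-p_1$, and

$$d_y=\bigl|\Pr[G=+|F=+,Y=y]-\Pr[G=+|F=-,Y=y]\bigr|.$$

Weak rule dependence requires that $d_y\le p_2(q_1-p_1)/(2p_1q_1)$ in both classes.

**Theorem 1 (Abney, 2002)** *Under weak rule dependence, if $\min_u\Pr[F=u]>\Pr[F\ne G]$, then (1) holds for some $\sigma$.*

The assumption is fragile when the rules are chosen by a search. Suppose that it holds for all pairs of rules, and that $X_1$ has no atoms within any class. Fix $G$ and $y$, and let $F$ be $+$ on the half of class $y$ where $\Pr[G=+|X_1,Y=y]$ is largest. Then $p_1=1/2$, which forces $d_y=0$, so this conditional probability is constant. Since $G$ was arbitrary, the views are conditionally independent.

We would like an assumption that dependent views can satisfy for all rules at once.

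## 4 Grading the Assumption

We return to $k$ labels and abstaining rules. Call distinct labels $u,v$ *rivals* in class $y$ if

$$J_y(u,u)>J_y(v,u)\quad\text{and}\quad J_y(v,v)>J_y(u,v).$$

That is, within the class, $F$ favors whichever of the two labels $G$ has chosen.

**Definition 2** *Let $\Gamma\ge1$. The rules are* $\Gamma$-dependent *if*

$$J_y(u,u)\,J_y(v,v)\ \le\ \Gamma\,J_y(u,v)\,J_y(v,u)\tag{2}$$

*whenever $u$ and $v$ are rivals in class $y$. They have* odds ratio at most $\Gamma$ *if (2) holds for all $y$ and all $u\ne v$.*

Measuring departure from independence by a bound on an odds ratio is familiar from sensitivity analysis (Rosenbaum, 2002). Suppose that in each class the joint density of the views, relative to the product of their marginals, lies between $\lambda>0$ and $\Lambda$. Then every pair of rules has odds ratio at most $(\Lambda/\lambda)^2$, because the marginals and the normalization cancel in (2).

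At the bottom of the scale, 1-dependence says that there are no rivals.

**Lemma 2** *Weak rule dependence implies 1-dependence.*

Suppose the two labels are rivals in class $y$. Let $u$ be the minority value of $F$ there, and let $v$ be the other label. Put $a=\Pr[F=u,G=u|Y=y]$ and $c=\Pr[F=v,G=u|Y=y]$, so that $p_1\ge a>c$. We have $d_y\ge a/p_1-c/q_1$ and $p_2\le a+c$. Weak rule dependence therefore gives $2(aq_1-cp_1)\le(a+c)(q_1-p_1)$. This simplifies to $a\le c$, a contradiction.

Here is the main result.

**Theorem 2** *Suppose that $F$ and $G$ are $\Gamma$-dependent and that, for every label $v$,*

$$J(v,v)-\sum_{u\ne v}J(u,v)\ >\ (\Gamma-1)\max_{u\ne v}J(u,v).\tag{3}$$

*Then disagreement bounds error in every class.*

For $\Gamma=1$, condition (3) is the population form of the condition of (Dasgupta et al., 2001). For $k=2$, its left side equals $\Pr[F=v]-\Pr[F\ne G]$. Hence lemma 2 and theorem 2 imply theorem 1. For binary rules and $\Gamma>1$, the proof deduces the absence of rivals, which theorem 1 has to assume.

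To prove theorem 2, let $m_v=\max_{u\ne v}J(u,v)$. If this is zero, let $m_v$ instead be a positive number so small that the left side of (3) exceeds $(\Gamma-1)m_v$. Define the *surplus* of $v$ in class $y$ to be

$$E_y(v)=\frac{1}{m_v}\Bigl(J_y(v,v)-\sum_{u\ne v}J_y(u,v)\Bigr).$$

Each label has total surplus $\sum_yE_y(v)>\Gamma-1$. The next lemma says that a class cannot supply that much without having a leader.

**Lemma 3** *Each class $y$ satisfies at least one of the following:*

*(a) some label $v$ leads $y$, and $E_y(u)\le0$ for all $u\ne v$;*

*(b) $\sum_v\max\{E_y(v),0\}\le\Gamma-1$.*

Fix $y$, and put $M_v=J_y(v,v)/m_v$ and $N_{uv}=J_y(u,v)/m_v$ for $u\ne v$. Then $0\le N_{uv}\le1$. Labels $u,v$ are rivals when $M_u>N_{vu}$ and $M_v>N_{uv}$, and in that case $M_uM_v\le\Gamma N_{uv}N_{vu}$.

Suppose first that $E_y(v)>\Gamma-1$ for some $v$. For each $u\ne v$,

$$M_v>\Gamma-1+N_{uv}\ge\Gamma N_{uv}.$$

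If also $M_u>N_{vu}$, then $u,v$ would be rivals violating (2). So $M_u\le N_{vu}$ for all $u\ne v$, which gives (a).

Now suppose that no surplus exceeds $\Gamma-1$. If at most one is positive, (b) is immediate. Otherwise, number the labels of positive surplus $1,\dots,j$, with $M_1\ge\dots\ge M_j>0$. Any two of them are rivals. Writing $S_{uv}=N_{uv}+N_{vu}$, we therefore have

$$M_uM_v\le\Gamma S_{uv}^2/4\qquad\text{and}\qquad M_uM_v\le\Gamma S_{uv}/2,\tag{4}$$

where the second inequality uses $S_{uv}\le2$. The sum in (b) is at most

$$D=\sum_{v\le j}M_v-\sum_{u<v\le j}S_{uv}.$$

There are two cases.

*Case 1: $\Gamma\le4$ or $M_1\ge\Gamma/2$.* Then $M_v\le S_{1v}$ for $2\le v\le j$. If $\Gamma\le4$, this follows from $M_v^2\le M_1M_v$ and the first inequality in (4). If $M_1\ge\Gamma/2$, it follows from the second. Applying it to $v\ge3$ gives $D\le M_1+M_2-S_{12}$.

By (2), $N_{21}$ and $N_{12}$ are positive. The ratios $r_1=M_1/N_{21}$ and $r_2=M_2/N_{12}$ exceed 1, and $r_1r_2\le\Gamma$. Hence

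$$D\le(r_1-1)N_{21}+(r_2-1)N_{12}\le r_1+r_2-2\le r_1r_2-1\le\Gamma-1.$$

*Case 2: $\Gamma>4$ and $M_1<\Gamma/2$.* Let $\mu=\sum_{v\le j}M_v$. The second inequality in (4) gives

$$\sum_{u<v\le j}S_{uv}\ \ge\ \frac{\mu^2-\sum_{v\le j}M_v^2}{\Gamma}\ \ge\ \frac{\mu^2}{\Gamma}-\frac\mu2 .$$

So $D\le3\mu/2-\mu^2/\Gamma\le9\Gamma/16\le\Gamma-1$. This proves the lemma.

The theorem now follows by counting. For each class satisfying (a), choose a label as in (a), and let $H$ be the set of labels chosen. At most $k-|H|$ classes fail (a). Only these classes can give positive surplus to a label outside $H$, and each of them satisfies (b). Therefore

$$\sum_{v\notin H}\sum_yE_y(v)\le(k-|H|)(\Gamma-1).$$

Since every label has total surplus greater than $\Gamma-1$, this is impossible unless $|H|=k$. So the $k$ classes have distinct leaders, and lemma 1 completes the proof.

## 5 The Necessity of the Margin

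No other feature of the agreement table can make up for a failure of (3).

**Theorem 3** *Let $\Gamma\ge1$, and let $J$ be any table with positive entries in which $J(t,t)>J(s,t)$ for all $s\ne t$. Suppose that (3) is strictly reversed for some label $v$. Then there is a problem with $\Gamma$-dependent rules and agreement table $J$ in which (1) fails for every $\sigma$.*

Let $u$ attain the maximum in (3), put $b=J(u,v)$, and let $T=\mathcal L\setminus\{u,v\}$. Let $g>0$ be the least of the gaps $J(t,t)-J(s,t)$ over all pairs $s\ne t$. Choose $0<\eta<\min\{b,g/2\}$, and put

$$d=\max\Bigl\{b-\eta,\ J(v,v)-\sum_{t\in T}J(t,v)\Bigr\}.$$

The reversal of (3) gives $0<d<\Gamma b$. Also $0\le J(v,v)-d\le\sum_{t\in T}J(t,v)$, so there are numbers $x_t\in[0,J(t,v)]$ with $\sum_{t\in T}x_t=J(v,v)-d$. Finally, choose $0<a<\min\{J(v,u),g/2\}$ and put $c=ad/(\Gamma b)<a$.

Divide the table among the classes as follows.

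- Class $t\in T$ receives all of column $t$, and mass $x_t$ from each of the cells $(v,v)$ and $(t,v)$.
- Class $v$ receives the rest of column $v$, mass $a$ from $(u,u)$, and mass $c$ from $(v,u)$.
- Class $u$ receives the rest of column $u$.

Rivals must both have positive diagonal entries. Class $u$ has only one such entry. In class $t$, the labels $t,v$ are not rivals, since $J_t(v,v)=J_t(t,v)$. In class $v$, the only possible rivals are $u,v$, and they satisfy (2) because $ad=\Gamma bc$. So the rules are $\Gamma$-dependent.

With $\tau=\sigma^{-1}$, the accuracy of $\sigma(F)$ is $\sum_y\sum_sJ_y(\tau(y),s)$. We compute it column by column. If $\tau$ is the identity, column $u$ contributes $J(u,u)-a+c$, and every other column contributes its diagonal entry. The accuracy is then $\Pr[F=G]-(a-c)$.

For any $\tau$, column $v$ contributes at most $\sum_tx_t+\max\{d,b\}\le J(v,v)+\eta$. Column $u$ contributes at most $J(\tau(u),u)+a$, and column $t\in T$ contributes $J(\tau(t),t)$. If $\tau$ is not the identity, it moves some label other than $v$, so the accuracy is at most $\Pr[F=G]+\eta+a-g$.

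In both cases accuracy is less than agreement, which proves the theorem.

For such tables, then, the critical level of dependence is exactly

$$1+\min_v\frac{J(v,v)-\sum_{u\ne v}J(u,v)}{\max_{u\ne v}J(u,v)}.$$

Every $\Gamma\ge1$ below this value guarantees (1), and no $\Gamma\ge 1$ above it does.

## 6 Agreement Below One Half

The preceding construction uses the fact that $\Gamma$-dependence constrains only rivals. If all odds ratios are bounded, as they are for views with a bounded density ratio, much less agreement is needed.

**Definition 3** *The agreement table has* dominance $R>1$ *if $J(v,v)>0$ and $J(v,v)\ge R\,J(u,v)$ for all $u\ne v$.*

**Theorem 4** *Suppose that the rules have odds ratio at most $\Gamma$, that their table has dominance $R$, and that*

$$\Gamma<\frac{R^2}{k+\max\{R-1,\ 2k^{3/4}\}}.\tag{5}$$

*Then disagreement bounds error in every class. Moreover, for the same $\sigma$ and every $v$,*

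$$\Pr[Y=\sigma(v)\mid F=G=v]\ \ge\ 1-(k-1)\Gamma/R^2.$$

**Theorem 5** *Let $k\ge2$, $R>1$ and $\Gamma\ge1$ satisfy $\Gamma>R^2/(k+R-2)$. Then there is a problem with odds ratio at most $\Gamma$ and dominance $R$ in which (1) fails for every $\sigma$.*

When $R\ge2k^{3/4}+1$, the two denominators are $k+R-1$ and $k+R-2$. For all $R$, their ratio is $1+O(k^{-1/4})$.

As an illustration, take a table with equal diagonal entries, equal off-diagonal entries, and agreement rate $\alpha$. Then $R=(k-1)\alpha/(1-\alpha)$. For fixed $\Gamma$ and large $k$, theorem 4 applies once $\alpha$ exceeds $(1+o(1))\sqrt{\Gamma/k}$. Table 1 gives some values.

| $k$ | $\alpha$ | $R$ | Theorem 2 | Theorem 4 | Theorem 5 |
|---|---|---|---|---|---|
| 2 | .9 | 9 | 9 | 8.1 | 9 |
| 101 | .9 | 900 | 801 | 810 | 810.82 |
| 101 | .5 | 100 | none | 50 | 50.26 |
| 10,001 | .2 | 2,500 | none | 500 | 500.05 |

Table 1: Theorems 2 and 4 apply for $\Gamma$ below the values shown. Above the value in the last column, some table with the same $k$ and $R$ admits a counterexample.

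Theorem 4 is proved in section 7, and theorem 5 in section 8.

## 7 Labels as Nearly Orthogonal Vectors

Represent each label $v$ by the true classes of the instances on which both rules predict it:

$$w_v(y)=\Pr[Y=y\mid F=G=v],\qquad z_v(y)=\sqrt{w_v(y)}.$$

The $z_v$ are $k$ nonnegative unit vectors in $k$ dimensions. Suppose that the odds ratio is at most $\Gamma$ and the dominance is $R$. By (2) and the Cauchy–Schwarz inequality, for $u\ne v$,

$$\langle z_u,z_v\rangle\le\frac{\sum_y\sqrt{\Gamma J_y(u,v)J_y(v,u)}}{\sqrt{J(u,u)J(v,v)}}\le\sqrt{\frac{\Gamma J(u,v)J(v,u)}{J(u,u)J(v,v)}}\le\epsilon,$$

where $\epsilon=\sqrt\Gamma/R$. Throughout this section we assume that

$$\epsilon+(k-1)\epsilon^2<1.\tag{6}$$

In particular $s=k\epsilon^2$ is less than 1.

We will show that the vectors are close to distinct coordinate axes. The first step is a weighted version of the classical Cauchy–Schwarz count for sets with small intersections (Johnson, 1962). Write $x_+=\max\{x,0\}$, and define

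$$B_v=\epsilon+\sum_y(w_v(y)-\epsilon)_+,\qquad A=\sum_v\frac{\epsilon^2}{B_v}.$$

Since $\epsilon\le B_v\le1$, we have $s\le A\le k\epsilon$.

Call coordinate $y$ *heavy* in $z_v$ if $w_v(y)>\epsilon$. A coordinate is heavy in at most one vector, since otherwise some inner product would exceed $\epsilon$. Let $p_y=\epsilon^2/w_v(y)$ if $y$ is heavy in $z_v$, and let $p_y=\epsilon$ if $y$ is heavy in no vector. In either case,

$$w_u(y)\le p_y\quad\text{whenever $y$ is not heavy in $z_u$.}\tag{7}$$

Put $P=\sum_yp_y$.

**Lemma 4** *We have $P\le A$. Moreover, $A<s(1+\eta)$ for every $\eta>0$ such that*

$$\Bigl(\frac{\eta}{1+\eta}+\epsilon\Bigr)^2>\epsilon\,\bigl(1+s(1+\eta)\bigr).\tag{8}$$

The function $\phi(x)=\epsilon-\epsilon^2/(\epsilon+x)$ is concave on $x\ge0$ and vanishes at 0, so it is subadditive. There are $k$ vectors and $k$ coordinates, so

$$k\epsilon-A=\sum_v\phi(B_v-\epsilon)\le\sum_y\sum_v\phi\bigl((w_v(y)-\epsilon)_+\bigr)=k\epsilon-P.$$

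This is the first claim.

Next, $\sqrt{p_y}\,z_v(y)\ge\min\{w_v(y),\epsilon\}$. For heavy entries this is an equality, and for the others it follows from (7). Summing over $y$ gives

$$\langle\sqrt p,z_v\rangle\ge1+\epsilon-B_v.$$

Let $Z=\sum_va_vz_v$, where $a_v=\epsilon^2/B_v\le\epsilon$. Then

$$\langle\sqrt p,Z\rangle\ge(1+\epsilon)A-s\ge0,$$

$$\|Z\|^2\le(1-\epsilon)\sum_va_v^2+\epsilon A^2\le\epsilon A(1-\epsilon+A).$$

Since $\|\sqrt p\|^2=P\le A$, the Cauchy–Schwarz inequality gives $Q(A)\le0$, where $Q$ is the cubic

$$Q(x)=\bigl((1+\epsilon)x-s\bigr)^2-\epsilon x^2(1-\epsilon+x).$$

Now $Q(0)>0$ and $Q(s/(1+\epsilon))<0$. At $x_0=s(1+\eta)$, condition (8) gives $Q(x_0)>0$. By (6),

$$Q(k\epsilon)=(k\epsilon)^2\bigl(1-\epsilon-(k-1)\epsilon^2\bigr)>0,$$

and $Q$ is negative for large $x$. If $A\ge x_0$, then $x_0<A<k\epsilon$. In that case $Q$ would have two roots below $x_0$, one between $x_0$ and $k\epsilon$, and one above $k\epsilon$. A cubic cannot have four roots, so the lemma is proved.

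Lemma 4 controls an average over labels. The second step controls each label separately.

**Lemma 5** *If also $(k+2k^{3/4})\epsilon^2\le1$, there is a permutation $\sigma$ with $w_v(\sigma(v))\ge1-(k-1)\epsilon^2$ for every $v$.*

Take $\eta=2k^{-1/4}$, so that $s(1+\eta)\le1$. Put $\theta=\sqrt\epsilon$. Since $s<1$, we have $\eta>2\theta$, and so

$$\frac\eta{1+\eta}+\epsilon>\theta\Bigl(\frac2{1+2\theta}+\frac{1+2\theta}2-\frac12\Bigr)\ge\frac32\theta>\sqrt{2\epsilon}.$$

Thus (8) holds, and lemma 4 gives $P<1$.

By (7), a vector with no heavy coordinate would have squared length at most $P$. So every vector has a heavy coordinate. Since no coordinate is heavy twice, every vector has exactly one, and this defines $\sigma$. Rename the coordinates so that $\sigma$ is the identity.

Let $b_v=w_v(v)$, so that $p_vb_v=\epsilon^2$. For $t\ne v$, let $f_{tv}=z_t(t)z_v(t)/\epsilon$. Then

$$w_v(t)=p_tf_{tv}^2,\qquad f_{tv}+f_{vt}\le1.\tag{9}$$

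Fix a label $u$. Put $g_v=f_{vu}$ for $v\ne u$, and $g_u=1$. Since $1=b_v+\sum_{t\ne v}w_v(t)$ for each $v$,

$$1-b_u=\sum_{v\ne u}w_u(v)=\epsilon^2\sum_{v\ne u}g_v^2+\sum_{v\ne u}\sum_{t\ne v}w_u(v)\,w_v(t).\tag{10}$$

We split each term of the double sum into two parts, with weights $g_t$ and $1-g_t$.

For the first part, note that $w_u(v)\le z_v(v)z_u(v)=\epsilon g_v$. Note also that $g_tz_v(t)\le z_u(t)$. For $t\ne u$ the left side equals $f_{tv}z_u(t)$, and for $t=u$ the inequality compares a non-heavy entry with a heavy one. Hence, for each $v\ne u$,

$$\sum_{t\ne v}g_t\,w_u(v)w_v(t)\le\epsilon g_v\sum_{t\ne v}z_u(t)z_v(t)\le\epsilon^2g_v(1-g_v).$$

The last step subtracts the term $z_u(v)z_v(v)=\epsilon g_v$ from $\langle z_u,z_v\rangle\le\epsilon$.

The second part vanishes for $t=u$. For $t\ne u$, (7) and (9) give

$$\begin{aligned}
\sum_{v\ne t,u}w_u(v)w_v(t)&\le p_t\sum_{v\ne t}p_vf_{tv}^2\ \le\ p_t\sum_{v\ne t}p_v(1-f_{vt}^2)\\
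&\le p_t\bigl(P-(1-b_t)\bigr)\ \le\ p_tb_t=\epsilon^2 .
\end{aligned}$$

So the second parts total at most $\epsilon^2\sum_{t\ne u}(1-g_t)$. Substituting both estimates into (10),

$$1-b_u\le\epsilon^2\sum_{v\ne u}\bigl(g_v^2+g_v(1-g_v)+1-g_v\bigr)=(k-1)\epsilon^2,$$

which proves the lemma.

We can now prove theorem 4. Condition (5) says that

$$\Gamma/R+(k-1)\epsilon^2<1\qquad\text{and}\qquad(k+2k^{3/4})\epsilon^2<1.$$

Since $\epsilon\le\Gamma/R$, assumption (6) holds and lemma 5 applies. This is the second assertion of the theorem. It implies that $w_v(y)>\Gamma/R$ for $y=\sigma(v)$. Hence, for all $u\ne v$,

$$J_y(v,v)>\frac\Gamma R\,J(v,v)\ge\Gamma J_y(u,v).$$

Comparison with (2) gives $J_y(u,u)\le J_y(v,u)$. So each $v$ leads $\sigma(v)$, and lemma 1 finishes the proof.

## 8 The Sharpness of the Threshold

To prove theorem 5, fix two labels $u,v$, and let $T$ contain the other $k-2$. Put

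$$d=\max\{0,\ R-(k-2)\Gamma/R\}.$$

The hypothesis gives $d<\Gamma$. Choose $x\in[0,\Gamma/R]$ with $d+(k-2)x=R$. Choose $a$ so large that $c=ad/\Gamma$ satisfies $a-c>k$. For a large $W\ge c$, assign the following masses, set all other cells to zero, and normalize.

- Class $t\in T$ has mass $RW$ at $(t,t)$, $W$ at $(v,t)$, $1$ at $(t,v)$, and $x$ at $(v,v)$.
- Class $v$ has mass $d$ at $(v,v)$, $1$ at $(u,v)$, $c$ at $(v,u)$, and $a$ at $(u,u)$.
- Class $u$ has mass $RW$ at $(u,u)$.

The odds ratio is at most $\Gamma$, because $RWx\le\Gamma W$ and $ad=\Gamma c$. In every column the diagonal entry is at least $R$ times each other entry.

We compare accuracy with agreement before normalization. Under the identity, accuracy minus agreement is $(k-2)(1-x)-(a-c)<0$. Any other permutation mismatches a class other than $v$. Its accuracy is therefore at most $(k-1)RW-(R-1)W+O(1)$ as $W$ grows, whereas agreement is at least $(k-1)RW$. For large $W$, then, (1) fails for every permutation. This proves theorem 5.

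If we ask only whether the agreed-upon labels are right on average, the term $2k^{3/4}$ disappears and (6) is itself the threshold.

**Theorem 6** *Let $\epsilon=\sqrt\Gamma/R$.*

*(a) Suppose that $k\ge81$, the odds ratio is at most $\Gamma$, the dominance is $R$, and $\epsilon+(k-1)\epsilon^2<1$. Then for some $\sigma$,*

$$\frac1k\sum_v\Pr[Y=\sigma(v)\mid F=G=v]\ \ge\ 1-3k^{-1/4}.$$

*(b) Suppose that $k=q^2+q+1$ for a prime power $q$, and $\epsilon+(k-1)\epsilon^2=1$. Then there is a problem with odds ratio at most $\Gamma$ and dominance $R$ in which this average is less than $k^{-1/2}$ for every $\sigma$.*

For (a), put $\theta=\sqrt\epsilon<k^{-1/4}\le1/3$ and $\eta=3\theta$. The function $3/(1+3\theta)+\theta$ decreases on $[0,1/3]$ to the value $11/6$. So the left side of (8) is at least $(11/6)^2\epsilon$, while the right side is at most $3\epsilon$. Lemma 4 gives

$$\sum_v(1/B_v-1)=(A-s)/\epsilon^2<k\eta.$$

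Let $m$ be the number of vectors with no heavy coordinate. Then at most $m$ vectors have two or more. Match each vector that has exactly one heavy coordinate to that coordinate, where $w_v$ equals $B_v$, and extend the matching to a permutation $\sigma$.

Each matched vector contributes $1-B_v\le1/B_v-1$ to $\sum_v(1-w_v(\sigma(v)))$. The remaining vectors contribute at most $2m$ in all, and each of the $m$ vectors with no heavy coordinate has $1/B_v-1=1/\epsilon-1\ge2$. So the sum is less than $k\eta$, which proves (a).

For (b), the equation means that $\epsilon=1/(q+1)$. We use a projective plane of order $q$, the extremal configuration of (de Bruijn and Erdős, 1948). It has $k$ points and $k$ lines, each point lies on $q+1$ lines, and any two points lie on exactly one common line.

Identify the values of the rules with points, and the classes with lines. When $u$ and $v$ both lie on line $y$, let $J_y(u,v)$ be proportional to $\sqrt\Gamma$ if $u=v$ and to 1 otherwise. Let all other entries be zero. The odds ratio is at most $\Gamma$, and the dominance is $(q+1)\sqrt\Gamma=R$. Given $F=G=v$, the class is uniform over the lines through $v$. Each term of the average is therefore at most $1/(q+1)<k^{-1/2}$, which proves (b).

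The agreement rate in this example is $\sqrt\Gamma/(\sqrt\Gamma+q)$. For large $\Gamma$, the rules nearly always agree, and their table is perfectly symmetric, yet for large $q$ they are nearly always wrong.

## 9 Conclusion

Disagreement bounds error for any number of labels and any finite level of dependence, provided the unlabeled data show a sufficient margin. Under $\Gamma$-dependence, the required margin is exactly the one in (3). Under bounded odds ratios, the tolerable dependence is asymptotic to $R^2/(k+R)$ as the number of labels grows. I do not know whether the term $2k^{3/4}$ can be removed from theorem 4.
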